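# FROM THE SPECIES PROBLEM TO NETWORKS AND LINEAR SPANS: WHEN CAN COVERAGE BE ESTIMATED?

Claude

*Autonomous unpublished manuscript*

The deletion estimator of Lo (1992) is studied when the set covered by a sample is its closure in a finite matroid. For any class of matroids that includes the species problems, this estimator is shown to be uniformly consistent whenever some estimator based on the pattern of dependences in the sample is. For minor-closed classes with lines of bounded size, the only obstruction is the presence of all projective geometries over a finite field, and then every estimator fails. For networks, the probability that the next sampled edge joins two vertices already connected is estimated with mean square error at most $C/n$, for every graph and every edge distribution. This rate is minimax. As a by-product, the number of clusters per vertex in bond percolation on $\mathbb Z^d$ is shown to be twice continuously differentiable on $(0,1)$ in every dimension.

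## 1. Introduction

Turing's formula [Good (1953)] estimates the chance of meeting a new species by the proportion of singletons in the sample. Lo (1992) recognized it as one case of a general construction. Let $X_1,X_2,\dots$ be iid with unknown law $\mu$. Let $S_n$ be the set covered by the first $n$ observations, and $S_{n-1,j}$ the set covered when $X_j$ is deleted. The coverage $\theta_n=\mu(S_n)$ is estimated by

$$T_n=\frac1n\sum_{j=1}^n I(X_j\in S_{n-1,j}).\tag{1.1}$$

When the covered set grows with the sample, the bias has size

$$\delta_n=E\theta_n-E\theta_{n-1}=P(X_{n+1}\in S_n\setminus S_{n-1}).\tag{1.2}$$

Lo stressed that nothing in the general framework makes this bias small.

A small $\delta_n$ is known to give a small mean square error; see Rogers and Wagner (1978), Chatterjee, Diaconis and Holmes (2025) and Feldman et al. (2026). The usual way to bound $\delta_n$ is to show that a few observations suffice to cover any covered point. One suffices for species, and $d+1$ suffice for convex hulls in $\mathbb R^d$. This leaves two questions. What happens when covering a point may take arbitrarily many observations? And when (1.1) fails, could another estimator succeed?

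We study both questions when $S_n$ is the closure of the sample in a matroid. Besides species, this includes the linear span of a sample of vectors. It also includes the *network problem*, in which the observations are edges and an edge is covered if its ends are joined by a path of sampled edges. In record linkage, for example, $1-\theta_n$ is the chance that the next reported match merges two groups of records.

Section 2 shows that (1.1) is universal among estimators that use only the dependences within the sample. Over a class that includes the species problems, if any such estimator is uniformly consistent, so is (1.1). The criterion is a form of the birthday problem (Theorem 2.1). For general data-dependent sets, by contrast, deletion can fail where another estimator succeeds [Feldman et al. (2026)].

Section 3 treats the examples. Theorem 3.1 determines which minor-closed classes with lines of bounded size admit a uniformly consistent estimator of any kind. Theorem 3.2 states that in the network problem

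$$E(T_n-\theta_n)^2\le C/n\tag{1.3}$$

with an absolute constant $C$. Thus the network problem has the same minimax rate as the species problem. The usual argument gives only the length of the longest path divided by $n$.

The difficulty in (1.3) is that the sampled network may be at a percolation threshold. The quantity $n\delta_n$ corresponds to the second derivative of the mean number of clusters per edge, the "specific heat" of percolation. Section 4 proves that this derivative is bounded and Hölder continuous, uniformly over all finite graphs, for edge probabilities away from 0 and 1. For the number of clusters per vertex of $\mathbb Z^d$, one continuous derivative was obtained by Aizenman, Kesten and Newman (1987), and two in the plane by Kesten (1982). We obtain two for every $d$, the critical point included. We know of no earlier proof that covers all dimensions.

## 2. A general coverage problem with exchange

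A matroid on a finite set is an increasing map $\mathrm{cl}$ on its subsets such that $A\subset\mathrm{cl}(A)=\mathrm{cl}(\mathrm{cl}(A))$ and

$$y\in\mathrm{cl}(A\cup\{x\})\setminus\mathrm{cl}(A)\quad\text{implies}\quad x\in\mathrm{cl}(A\cup\{y\}).$$

The rank $r(A)$ is the least size of a subset of $A$ with the same closure as $A$. See Oxley (2011) for background. We take $S_n=\mathrm{cl}\{X_1,\dots,X_n\}$ and $S_0=\mathrm{cl}(\emptyset)$. The species problems are the matroids with $\mathrm{cl}(A)=A$.

The following bound is of the Rogers–Wagner type, and we include its short proof.

**PROPOSITION 2.1.** *For $n\ge2$,*

$$E(T_n-\theta_n)^2\le \frac1{2n}+4\delta_{n-1}+2\delta_n .$$

**PROOF.** Put $g_i=I(X_i\in S_{n-1,i})-\mu(S_{n-1,i})$. Given the other observations, $g_i$ has mean zero and variance at most $1/4$. For $j\ne i$, let $g_i^j$ be the same quantity with $X_j$ also deleted. It does not involve $X_j$, so

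$$Eg_ig_j=E(g_i-g_i^j)g_j\le E|g_i-g_i^j|\le2\delta_{n-1}.$$

Hence $\bar g=n^{-1}\sum g_i$ satisfies $E\bar g^2\le 1/(4n)+2\delta_{n-1}$. Finally, $\bar g-(T_n-\theta_n)$ lies in $[0,1]$ and has mean $\delta_n$. □

The *pattern* of the sample is the function $J\mapsto r\{X_j:j\in J\}$ on subsets of $\{1,\dots,n\}$. For species it records which observations coincide. It always determines $T_n$.

The *birthday time* is $\tau=\min\{n:X_n\in S_{n-1}\}$. The event $\tau>n$ says that the pattern is $J\mapsto|J|$, and

$$P(\tau=n+1)=E\,\theta_nI(\tau>n).\tag{2.1}$$

For a class $\mathcal C$ of finite matroids, put $\beta_n=\sup P(\tau=n+1)$, the supremum being over all members of $\mathcal C$ and all $\mu$. A sequence of estimators is *uniformly consistent* if the same supremum of its mean square error tends to zero.

**THEOREM 2.1.** *If $\mathcal C$ contains all finite species problems, the following are equivalent.*

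(i) *$T_n$ is uniformly consistent.*

(ii) *Some sequence of estimators depending only on the pattern is uniformly consistent.*

(iii) *$\beta_n\to0$.*

*The implication from* (iii) *to* (i) *holds for every class $\mathcal C$.*

**PROOF.** Clearly (i) implies (ii).

Suppose an estimator depending only on the pattern has maximal mean square error $R$. It takes a constant value $a$ on $\{\tau>n\}$. Under the uniform law on a growing number of species, $P(\tau>n)\to1$ and $\theta_n\to0$, so $a^2\le R$. For any problem in the class, (2.1) now gives

$$P(\tau=n+1)\le|a|+E|\theta_n-a|I(\tau>n)\le2\sqrt R.$$

Thus (ii) implies (iii).

Assume (iii). Let $F_0\subset F_1\subset\cdots$ be the distinct sets in the sequence $S_0,S_1,\dots$, and put $\ell_k=\mu(F_k)$. Let $Z$ be a further independent observation, and let $K$ be the first $k$ with $Z\in F_k$. Given $Z$ and the $F_k$, the numbers of observations that fall in $F_k$ while it is the covered set, for $k<K$, are independent. They have the geometric laws $(1-\ell_k)\ell_k^j$, $j\ge0$. If $Y$ is their sum, then $Z$ is first covered at time $K+Y$. Therefore

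$$\delta_n=P(K+Y=n).$$

Write $P'$ for probability under this conditioning. Put $\lambda_i=\sum_{k<K}\ell_k^i$ and $\lambda=\lambda_1$. The conditional generating function of $Y$ is

$$\exp\Big\{\sum_{i\ge1}\lambda_i(z^i-1)/i\Big\}.$$

So $Y$ has an independent Poisson summand of mean $\lambda$, whence $P'(Y=j)\le\lambda^{-1/2}$. Differentiating the generating function also gives

$$jP'(Y=j)=\sum_{i=1}^j\lambda_iP'(Y=j-i)\le\lambda P'(Y<j).$$

Consequently $P'(Y=j)\le\lambda/j$ for $j\ge1$, and $P'(Y=j)\le(1+\lambda)^jP'(Y=0)$.

Fix an integer $L\ge1$. The first two bounds give $P'(Y=j)\le L^{-1/2}$ unless $\lambda<L$ and $j<L^2$. In that case we use the third. On $\{K=k,\ Y=0\}$ we have $\tau>k$ and $Z\in S_k$, so this event has probability at most $\beta_k$. Taking $j=n-K$, we obtain, for $n>L^2$,

$$\delta_n\le L^{-1/2}+(1+L)^{L^2}\sum_{0\le j<L^2}\beta_{n-j}.$$

Let $n\to\infty$ and then $L\to\infty$. Thus $\delta_n\to0$ uniformly, and Proposition 2.1 gives (i). □

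**REMARK 1.** Each redundant observation delays all later changes of the covered set. The proof shows that these random delays prevent a jump of the coverage at a predictable sample size, unless the sample contains almost no redundancy.

## 3. Examples

### 3.1. Species problems

Here

$$\delta_n=\sum_x\mu(x)^2(1-\mu(x))^{n-1}\le1/n.$$

The minimax mean square error, over all estimators and alphabets, is at least $c/n$ for an absolute $c>0$ [Rajaraman, Thangaraj and Suresh (2017)]. No class containing the species problems can have a faster rate.

### 3.2. Estimating the probability of a span

A *minor* of a matroid is obtained by discarding some elements and contracting others. To contract a set is to treat it as already observed. A *point* is a closed set of rank one, and a *line* is a closed set of rank two. The projective geometries over $\mathbb F_q$ are the matroids formed by the one-dimensional subspaces of $\mathbb F_q^k$, $k\ge1$, with linear span as closure.

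**THEOREM 3.1.** *Let $\mathcal C$ be a minor-closed class of finite matroids in which the number of points on a line is bounded. Exactly one of the following holds.*

(a) *$\mathcal C$ contains all projective geometries over some finite field. Then, for every $n$, every estimator has maximal mean square error at least $1/64$, even if it knows the matroid and sees the sampled elements.*

(b) *$T_n$ is uniformly consistent over $\mathcal C$.*

The hypothesis on lines holds for every class of vector configurations over a fixed finite field. We use the growth rate theorem of Geelen, Kung and Whittle (2009) in the following form. A minor-closed class with lines of bounded size either contains all projective geometries over some finite field, or admits a constant $c$ such that each member of rank $j$ has at most $cj^2$ points.

**PROOF.** Suppose that $\mathcal C$ contains the projective geometry of rank $n+1$ over $\mathbb F_q$. Compare the uniform law on it with the uniform law on a uniformly chosen hyperplane. In both cases

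$$P(\tau>n)\ge\prod_{i\ge1}(1-2^{-i})>1/4.$$

Given $\tau>n$, the sample is in both cases uniform over the linearly independent $n$-tuples. The coverage is then at most $1/2$ in the first case and equal to 1 in the second. Since $(z-u)^2+(z-v)^2\ge(u-v)^2/2$, the two risks add up to at least $1/32$. This proves the bound in (a). Similar linear examples appear in Gastpar et al. (2024).

Suppose instead that the quadratic bound holds. By Theorem 2.1, it suffices to prove $\beta_n\to0$. Fix $0<a<1$ and let

$$\mathcal E=\{\tau>n,\ \theta_n\ge3a\}.$$

At time $t=n-j$, call an element $x$ *heavy* if

$$\mu\big(\mathrm{cl}(S_t\cup\{x\})\setminus S_t\big)\ge a/(cj^2).$$

Let $h_t$ be the mass of the heavy elements, and let $\xi_t$ indicate that $X_{t+1}$ is heavy. Restricting to $S_n$ and contracting $S_t$ gives a minor of rank at most $j$. It has at most $cj^2$ points, and those that are not heavy have total mass at most $a$. Thus

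$$\theta_t+h_t\ge2a\quad\text{on }\mathcal E.\tag{3.2.1}$$

Put $V=\sum_{t=0}^{n-1}\theta_t$. A heavy $X_{n-j+1}$ adds at least $a/(cj^2)$ to each of $j-1$ terms of $V$. Hence

$$\Big(\frac{2c}a+1\Big)V\ge\sum_{j=2}^n\frac{\xi_{n-j}+\theta_{n-j}}j=\sum_{j=2}^n\frac{h_{n-j}+\theta_{n-j}}j+M.\tag{3.2.2}$$

Here $M=\sum_{j=2}^n(\xi_{n-j}-h_{n-j})/j$ is a sum of martingale differences, so $EM^2\le1$. On the other hand, (2.1) gives

$$EVI(\tau>n)\le\sum_{t<n}P(\tau=t+1)\le1.$$

Integrating (3.2.2) over $\mathcal E$ and using (3.2.1), we get

$$2a(\log n-1)P(\mathcal E)\le2c/a+2.$$

Since $P(\tau=n+1)\le3a+P(\mathcal E)$ and $a$ is arbitrary, $\beta_n\to0$. □

**REMARK 2.** The proof does not determine the rate in case (b), and we do not know whether it is always $O(1/n)$. The next result settles this for graphs.

### 3.3. The network problem

Let $\mu$ be any law on the edges of a finite graph. Let $S_n$ consist of the edges whose ends are connected by $X_1,\dots,X_n$. Then $n(1-T_n)$ is the number of bridges of the sampled multigraph, a repeated edge not being a bridge. Bridges take the place of singletons in Turing's formula.

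**THEOREM 3.2.** *There is an absolute constant $C$ such that, for every finite graph, every $\mu$ and every $n\ge1$,*

$$\delta_n\le C/n\qquad\text{and}\qquad E(T_n-\theta_n)^2\le C/n.$$

*No estimator attains a better order of mean square error uniformly over graphs and laws.*

The last assertion follows from Section 3.1, because the network problem on a star is a species problem. The upper bounds are proved in Section 4.

## 4. Bounding the bias in the network problem

Let $G$ be a finite graph with $N$ edges. Loops and multiple edges are allowed, and isolated vertices are discarded. Give the edges independent uniform labels $U_e\in(0,1)$, and call those in $\omega_t=\{e:U_e\le t\}$ open at time $t$. The *clusters* are the connected components of the graph with all vertices and the open edges. Let $\kappa_G(t)$ be their expected number.

Fix $0<p_0\le1/2$ and let $p\in[p_0,1-p_0]$. Throughout this section, $C$ denotes constants depending only on $p_0$.

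An ordered pair $(e,f)$ of distinct edges is *linked* at time $t$ if $e$ and $f$ join the same two distinct clusters of $\omega_t\setminus\{e,f\}$. The times at which a pair is linked form an interval: once linked, it stays so until the two clusters merge. This interval is independent of $U_e$ and $U_f$.

Let $\Lambda(t)$ be the expected number of linked pairs. The mixed second difference of the number of clusters in $e$ and $f$ is the indicator that they are linked. Therefore

$$\kappa_G''(t)=\Lambda(t).\tag{4.1}$$

Two edges belong to the same *block* if they are equal or lie on a common cycle. The matroid of a graph is the direct sum of its blocks. Deletion and contraction act on each block separately and can only split blocks. The *core* is the union of the blocks with at least three edges, and $\|G\|$ denotes its number of edges.

For $0<\varepsilon\le1$, let

$$I_\varepsilon=[\,p-\varepsilon p,\ p+\varepsilon(1-p)\,].$$

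Form $G_\varepsilon$ by contracting the edges with labels below $I_\varepsilon$ and deleting those with labels above it. Two surviving edges form a block of $G_\varepsilon$ exactly when they are linked throughout $I_\varepsilon$. Indeed, linking at the left end makes them a cycle of $G_\varepsilon$, and linking at the right end says that no other path joins their ends.

**PROPOSITION 4.1.** *There is $\gamma>0$, depending only on $p_0$, such that for every $G$ and $0<\varepsilon\le1$,*

$$E\|G_\varepsilon\|\le C\varepsilon^{2+\gamma}N.$$

**PROPOSITION 4.2.** *For every $G$ and all $p,t\in[p_0,1-p_0]$,*

$$0\le\kappa_G''(p)\le CN,\qquad|\kappa_G''(p)-\kappa_G''(t)|\le CN|p-t|^\gamma.$$

**COROLLARY 4.1.** *For bond percolation on $\mathbb Z^d$, $d\ge1$, the number of clusters per vertex is twice differentiable on $(0,1)$, with a locally Hölder continuous second derivative.*

The graph $G_\varepsilon$ is a random restriction in the sense of circuit complexity, and Proposition 4.1 is a shrinkage estimate of the kind Håstad (1998) proved for formulas. Its exponent exceeds 2 for the following reason. The distribution of cluster sizes cannot give substantial mass to every scale. At a scale with little mass the core shrinks by more than $\varepsilon^2$, and the argument can then be applied afresh to the core.

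We need three lemmas. The *volume* of a set of vertices is the sum of their degrees in $G$. For $m=1,2,4,\dots$, a cluster has *class* $m$ if its volume lies in $(m/2,m]$. Choose a vertex $o$ independently, with probability proportional to its degree. Let $K_t$ be its cluster at time $t$, and let $\pi_m(t)$ be the probability that $K_t$ has class $m$. For any function $\phi$ of a cluster and the labels,

$$E\sum_A\mathrm{vol}(A)\,\phi(A)=2N\,E\phi(K_t),\tag{4.2}$$

where the sum is over the clusters at time $t$. In Lemmas 1 and 2 we take $t\in[p_0/2,1-p_0/2]$.

**LEMMA 1.** *Let $g$ be a function of vertex sets that vanishes on sets of volume greater than $m$. Then, for $k=1,3$,*

$$\Big|\frac{d^k}{dt^k}Eg(K_t)\Big|\le Cm^{k/2}\{Eg(K_t)^2\}^{1/2}.$$

*Moreover, $\pi_m(t)\le e^{Cm(t-p)^2}\pi_m(p)^{1/2}$.*

**PROOF.** Explore from $o$ as follows. As long as the discovered set has volume at most $m$ and touches an untested edge, test the first such edge, and add its ends if it is open. At most $m$ edges are tested. After padding with independent bits, $g(K_t)$ is a function, not depending on $t$, of $o$ and $m$ independent Bernoulli($t$) variables $b_i$. The $k$th derivative of its mean is

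$$k!\,E\Big[g(K_t)\sum_{|J|=k}\ \prod_{i\in J}\frac{b_i-t}{t(1-t)}\Big].$$

The products are orthogonal, so the Cauchy–Schwarz inequality gives the first bound. It also gives the second, since the likelihood ratio of $t$ to $p$ has second moment $\{1+(t-p)^2/(p(1-p))\}^m$ under $p$. □

Bounds of this kind go back to Moore and Shannon (1956). The next lemma adapts the fluctuation argument of Aizenman, Kesten and Newman (1987), with random marks as in the two-ghost inequality of Hutchcroft (2020).

Let $w(A,B)$ be the number of edges of $G$ between distinct clusters $A$ and $B$. For $A$ of class $m$, put

$$W(A)=\sum_{B\ne A,\ \mathrm{vol}(B)>m/2}w(A,B).$$

**LEMMA 2.** *At time $t$,*

$$E\sum_{A\text{ of class }m}W(A)^4\le CNm.$$

**PROOF.** Mark each vertex $v$ independently with probability $1-e^{-\deg(v)/m}$. Let $R$ be the union of the clusters that contain a mark. Let $W'$ be the number of edges between $K_t$ and $R$ if $o\notin R$ and $\mathrm{vol}(K_t)\le m$, and put $W'=0$ otherwise.

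A cluster of class $m$ is unmarked with probability at least $e^{-1}$. Independently, each other cluster of volume greater than $m/2$ is marked with probability at least $1-e^{-1/2}$. By Jensen's inequality over the marks,

$$E\,W(K_t)^4I(K_t\text{ has class }m)\le C\,E(W')^4.\tag{4.3}$$

Let $h$ be the sum of $I(e\in\omega_t)-t$ over the edges tested in the exploration of Lemma 1. Now consider a second procedure. First explore from the marks, testing all edges that touch $R$. Then, if $o\notin R$, explore from $o$ as before, using only the remaining edges. Let $h'$ be the corresponding sum over this last stage, with $h'=0$ if $o\in R$.

Each of $h$ and $h'$ is a martingale sum of at most $m$ increments bounded by 1. Both therefore have fourth moment at most $Cm^2$. If $W'>0$, the first sum runs over all edges touching $K_t$. The second omits exactly the $W'$ edges leading to $R$, and these are closed. Thus $tW'=h'-h$ on this event, and $E(W')^4\le Cm^2$. Now apply (4.3) and (4.2). □

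**LEMMA 3.** *There is $\varepsilon_0>0$, depending only on $p_0$, such that for every $G$ and $p$ some $\varepsilon\in[\varepsilon_0,1/2]$ satisfies*

$$E\|G_\varepsilon\|\le\tfrac12\varepsilon^2N.$$

**PROOF.** Take $\varepsilon\le p_0/8$. Put

$$J=[p-3\varepsilon,p+3\varepsilon],\qquad x_m=\varepsilon\sqrt m,\qquad\bar\pi_m=\sup_{t\in J}\pi_m(t).$$

Let $D(t)$ be the expected number of pairs linked at $t$ but not at $t+\varepsilon$. Let $D^-(t)$ be the expected number linked at $t$ but not at $t-\varepsilon$.

*Step 1: reduction to linked pairs.* An edge $e$ in the core of $G_\varepsilon$ is neither a loop nor a bridge of $G_\varepsilon$. Its ends therefore become connected in $\omega_t\setminus\{e\}$ at some time $U_f\in I_\varepsilon$, and $(e,f)$ is linked at that time. The pair cannot be linked at both $U_f-\varepsilon$ and $U_f+\varepsilon$, for then $\{e,f\}$ would be a block. Integrating over $U_e$ and $U_f$ gives

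$$E\|G_\varepsilon\|\le\varepsilon\int_{I_\varepsilon}\{D(t)+D^-(t)\}\,dt.$$

Counting in two ways the pairs linked at both $t-\varepsilon$ and $t$, we find

$$D^-(t)=D(t-\varepsilon)+\Lambda(t)-\Lambda(t-\varepsilon).$$

Choose a smooth $\psi$ with $0\le\psi\le1$ and $|\psi''|\le C\varepsilon^{-2}$, equal to 1 on $I_\varepsilon$ and supported in $[p-2\varepsilon,p+2\varepsilon]$. Since $D^-\ge0$, (4.1) yields

$$E\|G_\varepsilon\|\le2\varepsilon\int_JD(t)\,dt+\varepsilon\int\psi(t)\{\kappa_G''(t)-\kappa_G''(t-\varepsilon)\}\,dt.\tag{4.4}$$

*Step 2: the second integral.* Write $\kappa_G=\sum_m\kappa_m$, where $\kappa_m$ is the expected number of clusters of class $m$. By (4.2) and Lemma 1, on $J$,

$$0\le\kappa_m\le4N/m,\qquad|\kappa_m'''|\le CN\sqrt m\,\bar\pi_m^{1/2}.$$

Use the second bound directly, or the first after two integrations by parts. This gives

$$\Big|\int\psi(t)\{\kappa_m''(t)-\kappa_m''(t-\varepsilon)\}\,dt\Big|\le C\varepsilon N\min\{x_m\bar\pi_m^{1/2},\ x_m^{-2}\}.\tag{4.5}$$

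*Step 3: the first integral.* Whether a pair is counted in $D(t)$ is independent of its own labels. With probability at least $p_0^2/4$, both labels exceed $t+\varepsilon$. The pair then joins two clusters of $\omega_t$ that are connected in $\omega_{t+\varepsilon}$. Hence $D\le C\sum_mD_m$, where

$$D_m(t)=E\sum\nolimits^{*}w(A,B)^2\,I(A\text{ and }B\text{ are connected at }t+\varepsilon).$$

Here $\sum^*$ runs over ordered pairs of distinct clusters at time $t$, with $A$ of class $m$ and $\mathrm{vol}(B)\ge\mathrm{vol}(A)$.

For fixed $A$, the sum of the $w(A,B)^2$ is at most $W(A)^2$. If $A$ contributes, its cluster at time $t+\varepsilon$ has volume greater than $m$. By Lemma 1,

$$P\{\mathrm{vol}(K_t)\le m<\mathrm{vol}(K_{t+\varepsilon})\}=P\{\mathrm{vol}(K_t)\le m\}-P\{\mathrm{vol}(K_{t+\varepsilon})\le m\}\le Cx_m.$$

By (4.2), the expected number of contributing $A$ is thus at most $C(N/m)\min\{x_m,\bar\pi_m\}$. Lemma 2 and the Cauchy–Schwarz inequality give

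$$\int_JD_m(t)\,dt\le C\varepsilon N\min\{x_m,\bar\pi_m\}^{1/2}.\tag{4.6}$$

For large $x_m$ we count mergers. The clusters of volume greater than $m/2$ that occur during $0\le t\le1$ form a forest under inclusion. Its minimal members are disjoint, so there are at most $4N/m$ of them. Hence at most $4N/m$ mergers join two clusters of volume greater than $m/2$.

The probability that an edge $e$ causes such a merger is the integral over $t$ of the probability that it joins two such clusters of $\omega_t\setminus\{e\}$. This event occurs whenever $e$ joins two such clusters of $\omega_t$. Since $\sum^*$ counts each unordered pair at most twice,

$$\int_0^1E\sum\nolimits^{*}w(A,B)\,dt\le8N/m.$$

For $y>0$, separate the clusters with $W(A)\le y$ from the others. This gives

$$\sum\nolimits^{*}w(A,B)^2\le y\sum\nolimits^{*}w(A,B)+y^{-2}\sum_{A\text{ of class }m}W(A)^4.$$

Take $y=(mx_m)^{1/2}$ and use Lemma 2. For $x_m\ge1$ we obtain

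$$\int_JD_m(t)\,dt\le C\Big(\frac{yN}m+\frac{\varepsilon Nm}{y^2}\Big)\le C\varepsilon Nx_m^{-1/2}.\tag{4.7}$$

*Step 4: choice of scale.* Combining (4.4)–(4.7),

$$\frac{E\|G_\varepsilon\|}{\varepsilon^2N}\le C\sum_m\min\{x_m^{1/2},\ x_m^{-1/2},\ (1+x_m)\bar\pi_m^{1/2}\}.\tag{4.8}$$

The $x_m$ form a geometric sequence. We may therefore fix $b>1$, depending only on $p_0$, so that the terms with $x_m\notin[1/b,b]$ contribute at most $1/4$ to the right side.

Consider the $L$ values $\varepsilon=(p_0/8)(2b^2)^{-j}$, $1\le j\le L$. Their sets $\{m:x_m\in[1/b,b]\}$ are disjoint, and $\sum_m\pi_m(p)=1$. So for one of these values, $\pi_m(p)\le1/L$ throughout the corresponding set. On that set Lemma 1 gives $\bar\pi_m\le e^{Cb^2}L^{-1/2}$.

The set has at most $4\log_2b+1$ members. Its contribution to (4.8) is therefore at most $1/4$ when $L$ is large enough, depending only on $p_0$. Take $\varepsilon_0=(p_0/8)(2b^2)^{-L}$. □

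**PROOF OF PROPOSITION 4.1.** Define $\gamma$ by $\varepsilon_0^\gamma=1/2$, and put $C_0=\varepsilon_0^{-1-\gamma}$. For $\varepsilon\ge\varepsilon_0$,

$$E\|G_\varepsilon\|\le\varepsilon N\le C_0\varepsilon^{2+\gamma}N.$$

Suppose that $\varepsilon<\varepsilon_0$ and that this bound holds for all graphs at all scales in $[2\varepsilon,1]$. Let $\varepsilon_1$ be given by Lemma 3 for $G$, and let $H$ be the core of $G_{\varepsilon_1}$.

Given $G_{\varepsilon_1}$, its labels are independent and uniform on $I_{\varepsilon_1}$. The increasing affine map of this interval onto $[0,1]$ fixes $p$ and sends $I_\varepsilon$ to $I_{\varepsilon/\varepsilon_1}$. Blocks of one or two edges cannot contribute to a later core. With the rescaled labels, therefore, $\|G_\varepsilon\|=\|H_{\varepsilon/\varepsilon_1}\|$. Consequently

$$E\|G_\varepsilon\|\le C_0(\varepsilon/\varepsilon_1)^{2+\gamma}E\|G_{\varepsilon_1}\|\le\tfrac12\varepsilon_1^{-\gamma}C_0\varepsilon^{2+\gamma}N\le C_0\varepsilon^{2+\gamma}N.$$

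Induction over the ranges $\varepsilon\ge2^{-k}\varepsilon_0$ completes the proof. □

**PROOF OF PROPOSITION 4.2.** Let $\Lambda_\varepsilon$ be the expected number of pairs linked throughout $I_\varepsilon$. Then $\Lambda_1\le N$, and $\Lambda_\varepsilon\uparrow\Lambda(p)$ as $\varepsilon\downarrow0$.

Suppose that $(e,f)$ is linked throughout $I_{\varepsilon/2}$ but not throughout $I_\varepsilon$, and that both labels lie in $I_{\varepsilon/2}$. Then $\{e,f\}$ is a block of $G_{\varepsilon/2}$, and it is a proper subset of a block of $G_\varepsilon$. Hence

$$(\varepsilon/2)^2(\Lambda_{\varepsilon/2}-\Lambda_\varepsilon)\le E\|G_\varepsilon\|\le C\varepsilon^{2+\gamma}N.$$

Summing over $\varepsilon,\varepsilon/2,\dots$ gives $\Lambda(p)-\Lambda_\varepsilon\le C\varepsilon^\gamma N$. The case $\varepsilon=1$ proves the first assertion.

If $0<|t-p|\le p_0$, take $\varepsilon=|t-p|/p_0$. Then $t\in I_\varepsilon$, so

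$$\Lambda(t)\ge\Lambda_\varepsilon\ge\Lambda(p)-CN|t-p|^\gamma.$$

Interchanging $p$ and $t$ proves the second assertion in this range. For $|t-p|>p_0$ it follows from the first. □

**PROOF OF COROLLARY 4.1.** The number of clusters per vertex is the pointwise limit of $\kappa_B/|B|$ over growing boxes $B$ [Grimmett (1999), Chapter 4]. A box has at most $d|B|$ edges. By Proposition 4.2 and the Arzelà–Ascoli theorem, these functions are relatively compact in $C^2[p_0,1-p_0]$. The limit inherits the Hölder bound, and $p_0$ is arbitrary. □

**PROOF OF THEOREM 3.2.** It remains to pass to a fixed sample size. Take $p=p_0=1/2$, so that all constants are absolute.

For a graph $G$ with an even number $N$ of edges, order the edges by their labels. Let $Q(G)$ be the probability that the two middle edges join the same two distinct clusters of the earlier edges. Let $Q_N$ be the maximum of $Q(G)$ over such graphs. By (1.2) and the exchangeability of $X_1,\dots,X_{2n}$,

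$$\delta_n\le Q_{2n}.\tag{4.9}$$

We first show that

$$Q(G)\le C/N\quad\text{if }\|G\|\le N/2.\tag{4.10}$$

The middle pair is uniform over the $N(N-1)$ ordered pairs. It can contribute only if it lies in one block, and its contribution depends only on that block. Blocks of two edges supply at most $N$ pairs.

For a pair in the core, the earlier edges form a uniformly chosen half of the other $N-2$ edges. Put $s=\|G\|$. Any specified configuration of the other $s-2$ core edges has probability at most

$$\binom{N-s}{\lfloor (N-s)/2\rfloor}\Big/\binom{N-2}{N/2-1}\le C\,2^{-(s-2)},$$

because $N-s\ge N/2$. Proposition 4.2, applied to the core, therefore bounds the sum of the probabilities for these pairs by $Cs$. This proves (4.10).

Now let $G$ be arbitrary. Fix a small $\varepsilon$, and put $N'=2\lfloor\varepsilon N/4\rfloor$. For large $N$ we have $\varepsilon N/4\le N'\le\varepsilon N/2$. Keep the middle $N'$ edges, contract the earlier ones and delete the later ones. The resulting graph $H$ satisfies $Q(G)=EQ(H)$.

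The middle $N'$ labels all lie in $I_\varepsilon$, except on an event whose probability does not depend on $G$ and tends to zero as $N\to\infty$. Off that event, $H$ is a minor of $G_\varepsilon$, so $\|H\|\le\|G_\varepsilon\|$. Proposition 4.1 and Markov's inequality give

$$P(\|H\|>N'/2)\le C\varepsilon^{1+\gamma}+o(1).$$

Choose $\varepsilon$, and then $N_0$, so that this is at most $\varepsilon/8$ for $N\ge N_0$. By (4.10),

$$NQ_N\le N\Big(\frac C{N'}+\frac\varepsilon8Q_{N'}\Big)\le\frac{4C}\varepsilon+\frac12N'Q_{N'}.$$

Since $Q_N\le1$ for $N<N_0$, induction shows that $NQ_N$ is bounded. Now (4.9) gives $\delta_n\le C/n$, and Proposition 2.1 gives the bound on the mean square error. □
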